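# How Deep Is Too Deep for Feedforward and Residual Networks? — Sharp Learning Curves from the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wang, Tao and Zhao showed that the neural tangent kernel of a ReLU feedforward network cannot generalize in the infinite-depth limit, while that of a suitably scaled residual network remains nondegenerate. Their limit is taken with the sample fixed. We determine what happens at finite depth $L$ and finite sample size $n$, for uniform inputs on $\mathbb S^d$, $d\ge2$. Both architectures are governed by an effective depth $T$, equal to $L$ for feedforward networks and to $L\alpha^2/(1+\alpha^2)$ for residual networks with scaling $\alpha$. We find every eigenvalue of the kernel, and derive matching upper and lower risk bounds, with constants depending only on $d$. Tuned ridge regression is consistent if and only if $n^{-1-1/d}\ll T\ll n$. Interpolation of noisy labels is consistent if and only if $n^{1/d}\ll T\ll n$. In particular, for $d\ge3$, the kernel of an ordinary feedforward network of the right depth interpolates noise and is minimax optimal. For residual networks with $\alpha\le L^{-1/2}$, interpolation is inconsistent at every depth.

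## 1 Introduction

Residual networks (ResNets, [2]) remain accurate at depths where feedforward networks (FFNets) deteriorate. Huang et al. [1] explained this through the neural tangent kernel (NTK, [3]). Their Theorems 5 and 6 show that the normalized FFNet kernel tends to $1/4$ off the diagonal at rate $\mathrm{polylog}(L)/L$, whereas the ResNet kernel with $\alpha=1/L$ tends to the one-layer kernel. The first limit gives a constant prediction on unseen data. This leaves open how deep a network must be, relative to its sample, before it fails, and which architecture does better before that point.

One line of later work refines the limits. FFNet asymptotics were sharpened in [4, 5], and the kernel's localization at angular scale $1/L$ was exploited in [6]. For $\alpha=L^{-\gamma}$, the case $1/2<\gamma\le1$ is treated in [7], and the scaling $\gamma=1/2$ is studied in [8]. Yu et al. [9] prove degeneracy for constant $\alpha$ and for $\gamma=1/4$. They also obtain optimal early-stopping rates for $1/2<\gamma\le1$ with an input bias. Stability of predictions under joint scaling of depth, sample size and training time is studied in [10].

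A second line fixes the depth. The eigenvalues then decay as $k^{-d-1}$ for both architectures, with depth-dependent constants [7, 11]. Interpolating noise with such kernels is inconsistent [12, 13]. Haas et al. [13] restore consistency, with rates optimal up to $\log^2n$, by adding a narrow spike to the kernel, which they realize by changing the activation. Consistent infinite-depth classifiers have also been obtained by changing the activation [14].

We let depth, scaling, sample size and ridge vary together, and make three contributions.

1. We determine the kernel's large-depth profile and its whole spectrum, uniformly in $L$ and $\alpha$ (Theorems 1 and 2).
2. We give two-sided bounds on bias and variance without logarithmic losses, including at zero ridge (Theorem 3).
3. We replace the limiting dichotomy of [1] by necessary and sufficient conditions for learning (Theorem 4).

The closest results are [1, 9, 13]. Compared with [1, 9], we locate the depth at which learning fails. Compared with [13], we show that depth alone creates the required spike, with the ReLU unchanged, and we find the exact range of depths for which it works.

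**Notations.** We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Constants $c,C>0$ depend only on $d$ unless stated otherwise. For sequences, $a\ll b$ means $a/b\to0$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure on $\mathbb S^d$, and $\operatorname{dist}$ is geodesic distance. The spherical harmonics of degree $k$ form a space of dimension $N_k\asymp(1+k)^{d-1}$, and $f_k$ is the projection of $f$ onto it. Throughout, $d\ge2$.

## 2 Background

**Feedforward and Residual Networks.** Let $\sigma_0$ be the ReLU. The two networks of [1] have layers

$$x_\ell=\sqrt{2/m}\,\sigma_0(W_\ell x_{\ell-1})\qquad\text{and}\qquad x_\ell=x_{\ell-1}+\frac{\alpha}{\sqrt m}V_\ell\,\sigma_0\big(\sqrt{2/m}\,W_\ell x_{\ell-1}\big),$$

started from $x_0=x$ and $x_0=Ax/\sqrt m$, respectively. The output is $v^\top x_L$. All weights start as independent standard Gaussians, and $A,v$ are not trained.

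**Dual and Normalized Kernels.** The dual activation and its derivative are

$$\hat\sigma(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \hat\sigma'(\cos\theta)=1-\frac\theta\pi .$$

For FFNets set $\beta=1$ and $h(\rho)=\rho\hat\sigma'(\rho)$. For ResNets set $\beta=\alpha^2/(1+\alpha^2)$ and $h(\rho)=\frac12(\hat\sigma(\rho)+\rho\hat\sigma'(\rho))$. Let $g(\rho)=(1-\beta)\rho+\beta\hat\sigma(\rho)$, and let $S_\ell$ be the $\ell$-th iterate of $g$. With $\rho=x^\top\tilde x$, the normalized infinite-width kernels of [1, Section 4] both read

$$\overline\Omega_L(\rho)=\frac1L\sum_{\ell=1}^Lh(S_{\ell-1}(\rho))\,Q_\ell(\rho),\qquad Q_\ell=\prod_{i=\ell}^{L-1}g'(S_i).\tag{1}$$

As in [7, 9], we study (1) beyond the scalings in [1], allowing every $\alpha>0$. Define the **effective depth** $T=\beta L$, and put $\tau=\max(1,T)$.

**Kernel Regression.** The inputs $x_1,\dots,x_n$ are independent and uniform, and $y_i=f(x_i)+\varsigma e_i$ with $f\in L^2$. The $e_i$ are independent of each other and of the inputs, with mean zero and variance one. For $\lambda\ge0$, let

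$$\hat f(x)=\mathbf k(x)^\top(K+\lambda I)^{-1}y,\qquad K_{ij}=\overline\Omega_L(x_i^\top x_j),\quad \mathbf k(x)_i=\overline\Omega_L(x^\top x_i).$$

The risk splits as

$$\mathcal R(f)=\mathbb E\|\hat f-f\|^2=\mathcal B(f)+\varsigma^2\mathcal V,$$

where $\mathcal B(f)$ is the risk with noiseless labels. A sequence of estimators is *consistent* if $\mathcal R(f)\to0$ for every $f\in L^2$.

## 3 Neural Tangent Kernels of Deep Networks

### 3.1 The Profile

**Theorem 1.** *Let $\Psi(s)=\frac14\sum_{j=0}^3(1+s)^{-j}$. If $T\ge1$, then*

$$\sup_{0\le\theta\le\pi}\Big|\overline\Omega_L(\cos\theta)-\Psi\Big(\frac{T\theta}{3\pi}\Big)\Big|\lesssim\frac{1+\beta\log T}{T},\qquad \sup_{\rho\le1/2}\Big|\overline\Omega_L(\rho)-\frac14\Big|\gtrsim\frac1T .$$

The proof is in Appendix A. For FFNets, closely related estimates appear in [4, 5, 6], and the point here is uniformity in $\alpha$. For each $\gamma\in(0,1/2)$, the kernel with $\alpha=L^{-\gamma}$ degenerates at the exact rate $L^{2\gamma-1}$. At $\gamma=1/4$, this replaces the rate $1/\mathrm{polylog}(L)$ of [9] by $L^{-1/2}$.

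### 3.2 The Spectrum

Let $\mu_k$ be the eigenvalue of the kernel's integral operator on harmonics of degree $k$.

**Theorem 2.** *For both architectures, all $L\ge2$ and all $\alpha>0$, we have $\mu_0\asymp1$, $\mu_1\asymp1/\tau$, and, for $k\ge2$,*

$$\mu_k\asymp k^{-d}\min\Big(\frac k\tau,\frac\tau k\Big)\times\begin{cases}1,&k\text{ even},\\ \min(1,Tk^2),&k\text{ odd}.\end{cases}$$

*Proof Sketch.* The kernel is a probability generating function. Its derivative near $1$ determines block sums of its Taylor coefficients. A branching process, as introduced for compositional kernels in [19], shows how these sums split between the two parities. Appendix B gives the full proof.

Thus the decay $k^{-d-1}$ of [7, 11] begins only at frequency $\tau$. Below that frequency, a deep FFNet has eigenvalues $k^{1-d}/L$. Since every $\mu_k$ is positive, $K$ is almost surely invertible.

## 4 Deep Feedforward v.s. Residual Networks

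### 4.1 The Learning Curve

Define

$$\kappa=\min(1,\tau n^{-1/d}),\qquad \varepsilon=\frac{\lambda+\kappa}{n}.$$

Our main theorem says that the kernel supplies its own ridge of size $\kappa$.

**Theorem 3.** *For both architectures and all $L\ge2$, $\alpha>0$, $n\ge1$, $\lambda\ge0$ and $f\in L^2$,*

$$\mathcal V\asymp\frac1n\sum_{k\ge0}N_k\Big(\frac{\mu_k}{\mu_k+\varepsilon}\Big)^2,\qquad \mathcal B(f)\gtrsim\sum_{k\ge0}\Big(\frac{\varepsilon}{\mu_k+\varepsilon}\Big)^2\|f_k\|^2 .$$

*The second relation holds with $\asymp$ if $T\ge\frac12n^{-2/d}$ or $\lambda\ge\kappa$.*

The last condition always holds for FFNets and for ResNets with $\alpha\ge L^{-1/2}$. Expressions of this form were predicted heuristically in [15, 16, 17] and proved under concentration assumptions on the eigenfunctions in [18]. We need no such assumption.

*Proof Sketch.* We bound $K$ below by a diagonal matrix built from nearest-neighbor distances, and follow the posterior covariance as samples arrive. The bias is expressed through leave-one-out residuals. Unusually large gaps in the sample are handled by inserting one additional point. Appendix C gives the full proof.

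**Theorem 4.** *Fix $\varsigma>0$, and let $L\ge2$ and $\alpha$ depend arbitrarily on $n$.*

*(a) Some choice of $\lambda=\lambda_n$ is consistent if and only if $n^{-1-1/d}\ll T\ll n$.*

*(b) The interpolant ($\lambda=0$) is consistent if and only if $n^{1/d}\ll T\ll n$. If $T\le n^{1/d}$, it has $\mathcal V\asymp1$.*

*(c) Let $s>0$ and $\mathcal F_s=\{f:\sum_k(1+k)^{2s}\|f_k\|^2\le1\}$. If $d\ge3$, $\lambda=0$ and $n^{1/d}\le T\le n$, then*

$$\sup_{f\in\mathcal F_s}\mathcal R(f)\asymp\Big(\frac Tn\Big)^{2\min(1,\,s/(d-1))}+\varsigma^2\Big(\frac n{T^d}\Big)^{1/(d-1)},$$

*with constants depending on $d$ and $s$. For $d=2$, multiply the second term by $\log(eT^2/n)$.*

The proof is in Appendix D. In terms of the depth, the conditions are as follows.

| Architecture | Consistent with tuned ridge | Consistent interpolation |
|---|---|---|
| FFNet, or ResNet with fixed $\alpha$ | $L\ll n$ | $n^{1/d}\ll L\ll n$ |
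| $\alpha=L^{-\gamma}$, $0<\gamma<\frac12$ | $L^{1-2\gamma}\ll n$ | $n^{1/d}\ll L^{1-2\gamma}\ll n$ |
| $\alpha=L^{-1/2}$ | always | never |
| $\alpha=L^{-\gamma}$, $\gamma>\frac12$ | $L^{2\gamma-1}\ll n^{1+1/d}$ | never |

### 4.2 The Feedforward Networks

The failure found in [1] begins at $L\asymp n$. Indeed, if $L\ge n$, Theorems 2 and 3 give $\mathcal B(f)\gtrsim\|f-f_0\|^2$ for every ridge.

Before that point, depth can help. For $d\ge3$ and $0<s\le d-1$, Theorem 4(c) gives

$$L\asymp n^{\frac{2s+1}{2s+d}}\quad\Longrightarrow\quad\sup_{f\in\mathcal F_s}\mathcal R(f)\asymp n^{-\frac{2s}{2s+d}} .$$

This is the classical minimax rate, attained while fitting every noisy label exactly.

### 4.3 The Residual Networks

For the scalings $1/2\le\gamma\le1$ used in [1], the interpolant has variance of constant order at every depth. This is the tempered behavior predicted in [20]. With noisy labels, these ResNets therefore interpolate worse than FFNets of intermediate depth.

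With a tuned ridge they tolerate more depth than FFNets, but only $\gamma=1/2$ tolerates every depth. For $\alpha=1/L$, odd harmonics of degree at least three cannot be learned once $L\gtrsim n^{1+1/d}$. This quantifies the vanishing of odd eigenvalues shown in [7]. It does not conflict with [9], whose network has an input bias.

## 5 Discussion

Effective depth has two effects. It narrows the kernel's spike to width $1/T$, which absorbs noise once that width falls below the sample spacing $n^{-1/d}$. It also shrinks the informative eigenvalues to order $1/T$, which stops learning once they fall below $1/n$.

Our results concern infinite-width kernels and uniform inputs, and we do not track the dependence of the constants on $d$. We do not improve the finite-width bounds of [1]. The bias upper bound also remains open when both $T<\frac12n^{-2/d}$ and $\lambda<\kappa$. Theorem 4 does not use that case.

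## A Proof of Theorem 1

### A.1 Notation and Main Idea

Write $S_i(\rho)=\cos\theta_i$ and $u_i=3\pi/\theta_i$. The inverse angle grows almost linearly, as is known for FFNets [4, 5, 6]. We need this uniformly in $\beta\in(0,1]$. In this appendix $L\ge1$.

### A.2 Lemmas

**Lemma 1.** *If $0<\theta_0\le\pi/2$ and $0\le i\le m\le L$, then*

$$u_i\asymp u_0+\beta i,\qquad u_i=u_0+\beta i+O(1+\beta\log\tau),\qquad \prod_{j=i}^{m-1}g'(S_j)=\Big(\frac{u_i}{u_m}\Big)^3e^{O(1/u_i)}.$$

*Proof.* Put $\theta=\theta_j$ and $\theta'=\theta_{j+1}$. Since $\frac12\le g'\le1$ on $[0,1]$ and $g(1)=1$, we have $\theta'\le\theta$ and $\theta'\asymp\theta$. Also

$$\cos\theta'-\cos\theta=\frac\beta\pi(\sin\theta-\theta\cos\theta)\asymp\beta\theta^3,$$

so $\theta-\theta'\asymp\beta\theta^2$. The left side equals $(\theta-\theta')\sin\theta+O((\theta-\theta')^2)$. Hence $\theta-\theta'=\beta\theta^2/(3\pi)+O(\beta\theta^4+\beta^2\theta^3)$, and

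$$u_{j+1}-u_j\asymp\beta,\qquad u_{j+1}-u_j=\beta+O(\beta/u_j^2+\beta^2/u_j).$$

Summing proves the first two claims.

Both $\log g'(S_j)=\log(1-3\beta/u_j)$ and $3\log(u_j/u_{j+1})$ equal $-3\beta/u_j+O(\beta/u_j^2)$. Since $\sum_{j\ge i}\beta/u_j^2\lesssim1/u_i$, the third claim follows. ∎

**Lemma 2.** *For $\rho=\cos\theta\in[1/3,1)$,*

$$\overline\Omega_L'(\rho)\asymp\frac{\tau}{\theta(1+\tau\theta)^2}.$$

*Moreover, $1-\overline\Omega_L(\cos\theta)\lesssim\tau\theta$ on $[0,\pi]$, and $\overline\Omega_L(0)\gtrsim1$ if $L\ge2$.*

*Proof.* Let $t_i=1+\beta i\theta$. Lemma 1 gives

$$S_i'\asymp t_i^{-3},\quad Q_\ell\asymp(t_\ell/t_L)^3,\quad h(S_i)\asymp1,\quad h'(S_i)\asymp\frac{t_i}\theta,\quad \frac{g''(S_i)}{g'(S_i)}\asymp\frac{\beta t_i}\theta .$$

All terms in the derivative of (1) are positive, so

$$\overline\Omega_L'(\rho)\asymp\frac1{L\theta t_L^3}\Big(\sum_{\ell=1}^Lt_\ell+\beta\sum_{i=1}^{L-1}t_i^{-2}\sum_{\ell=1}^it_\ell^3\Big)\asymp\frac{1+\beta(L-1)}{\theta t_L^2}.$$

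This is the first claim. The second follows by integration and $|\overline\Omega_L|\le1$. At $\rho=0$, all terms of (1) are nonnegative. If $L\ge2$, those with $\ell>L/2$ have $Q_\ell\gtrsim1$ and $h(S_{\ell-1})\ge1/(2\pi)$. ∎

### A.3 Proof of Theorem 1

The case $\theta_0=0$ is exact. For $0<\theta_0\le\pi/2$, we have $h(S_{\ell-1})=1+O(1/u_\ell)$. Lemma 1 therefore gives

$$h(S_{\ell-1})Q_\ell=\Big(\frac{u_\ell}{u_L}\Big)^3+O\Big(\frac1{u_L}\Big)=\Big(\frac{u_0+\beta\ell}{u_0+T}\Big)^3+O\Big(\frac{1+\beta\log T}T\Big).$$

The average of the main term over $\ell$ is within $1/L\le1/T$ of

$$\int_0^1\Big(\frac{u_0+Tt}{u_0+T}\Big)^3dt=\Psi(T/u_0).$$

Now let $\theta_0>\pi/2$. We may assume $T\ge10$, since the bound is trivial otherwise. As $\hat\sigma(\rho)-\rho\ge1/\pi$ on $[-1,0]$, the first index $m$ with $S_m\ge0$ satisfies $\beta m\le\pi+1$ and $S_m\le g(0)\le1/\pi$. By (1),

$$\overline\Omega_L(\rho)=(1-m/L)\,\overline\Omega_{L-m}(S_m)+O(m/L).$$

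The first case shows that this is $\frac14+O((1+\beta\log T)/T)$, while $\Psi(T\theta_0/3\pi)=\frac14+O(1/T)$.

Finally, Lemma 2 gives $\overline\Omega_L(1/2)-\overline\Omega_L(1/3)\asymp1/T$, which proves the lower bound. ∎

## B Proof of Theorem 2

### B.1 Notation and Main Idea

Since $\hat\sigma'(\rho)=\frac12+\frac1\pi\arcsin\rho$, the functions $g,g',h$ have nonnegative Taylor coefficients summing to one. The same is then true of $\overline\Omega_L(\rho)=\sum_ja_j\rho^j$. We estimate block sums of the $a_j$ and convert them to eigenvalues. For $\xi\ge1$, put

$$w_0(\xi)=\min(\xi/\tau,\tau/\xi),\qquad w_1(\xi)=w_0(\xi)\min(1,T\xi^2).$$

If $T\ge1$ then $w_1=w_0$, and otherwise $w_1(\xi)=\min(1/\xi,T\xi)$. Thus

$$w_p(\xi')\le w_p(\xi)\max(\xi/\xi',\xi'/\xi),\qquad p=0,1.\tag{2}$$

### B.2 Lemmas

**Lemma 3.** *There is a constant $H$ such that, for $L\ge2$, $\xi\ge1$ and $p\in\{0,1\}$,*

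$$\sum_{\substack{\xi^2\le j<4\xi^2\\ j\equiv p\ (2),\ j\ne1}}a_j\ \lesssim\ w_p(\xi)\ \lesssim\sum_{\substack{\xi^2\le j\le H\xi^2\\ j\equiv p\ (2)}}a_j .$$

*Also $a_1\lesssim1/\tau$, and $a_1\gtrsim1$ if $T<1$.*

*Proof.* By (2), we may replace $\xi$ by a constant multiple. It therefore suffices to prove the lower bound for large $\xi$ and a window $c\xi^2\le j\le C\xi^2$.

**Step 1. Both parities together.** This step allows $L=1$. Lemma 2 at $\rho=e^{-1/\xi^2}$ gives

$$\sum_jja_je^{-j/\xi^2}\asymp\xi^2w_0(\xi).\tag{3}$$

Hence $\sum_{\xi^2\le j<4\xi^2}a_j\lesssim w_0(\xi)$, which includes the upper bound on $a_1$.

By this bound and (2), the block $4^i\le j<4^{i+1}$ contributes at most $C\xi^2w_0(\xi)\max(t,t^3)e^{-t^2}$ to (3), where $t=2^i/\xi$. For a small constant $\zeta$, the blocks with $t\notin[\zeta,1/\zeta]$ thus contribute at most half of (3). Consequently,

$$\sum_{c\xi^2\le j\le C\xi^2}a_j\gtrsim w_0(\xi).\tag{4}$$

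**Step 2. Mixing of parities.** Let $m=\min(\lfloor L/2\rfloor,\lceil1/\beta\rceil)$ and $t=\beta m$. Then $t\asymp\min(1,T)$ and $t\le2$. The function $S_m$ is the generating function of an integer variable $Z\ge0$ with mean $S_m'(1)=1$.

We have $\mathbb P(Z=1)=S_m'(0)\ge(1-\beta/2)^m\gtrsim1$. We also have $\mathbb P(Z=0)=S_m(0)\gtrsim t$, because $g(\rho)-\rho\gtrsim\beta$ for $\rho\le1/2$. Thus $|\mathbb E(-1)^Z|\le1-ct$. A sum $Z_j$ of $j$ independent copies therefore takes each parity with probability at least

$$\tfrac12\big(1-(1-ct)^j\big)\gtrsim\min(1,tj).$$

Since $\hat\sigma(\rho)-\rho$ is nonnegative and decreasing,

$$0\le S_m(\rho)-\rho\le t(\hat\sigma(\rho)-\rho)\lesssim t(1-\rho)^{3/2}.$$

It follows that $\mathbb Ee^{-Z_j/j}-e^{-1}=S_m(e^{-1/j})^j-e^{-1}\lesssim tj^{-1/2}$. The function $e^{-y}-e^{-1}(2-y)$ is nonnegative and bounded away from zero outside $[1/2,2]$. As $\mathbb EZ_j=j$, Markov's inequality gives

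$$\mathbb P(Z_j\notin[j/2,2j])\lesssim tj^{-1/2}.$$

For $j$ above a constant, we conclude that $\mathbb P(Z_j\in[j/2,2j],\,Z_j\equiv p)\gtrsim\min(1,Tj)$.

By (1), $\overline\Omega_L$ dominates $\frac12\overline\Omega_{L-m}\circ S_m$ coefficientwise. Applying (4) to $\overline\Omega_{L-m}$ gives the lower bound $w_0(\xi)\min(1,T\xi^2)$ for both parities. Only two claims on block sums remain, both for $T<1$: the even lower bound when $T\xi^2<1$, and the odd upper bound.

**Step 3. Small effective depth.** Let $T<1$, so that $\beta<1/2$, and put $q=e^{-2T}\le(1-\beta)^L$. Coefficientwise, $S_\ell$ dominates $q\rho$ and $Q_\ell$ dominates $q$. Hence $\overline\Omega_L(\rho)-qh(q\rho)$ has nonnegative coefficients.

The coefficients of $h$ satisfy $h_1=\frac12$, $h_j\asymp j^{-3/2}$ for even $j\ge2$, and $h_j=0$ for odd $j\ge3$. The inequality $a_j\ge q^{j+1}h_j$ now gives $a_1\gtrsim1$ and the remaining even lower bound.

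At $\rho=e^{-1/\xi^2}$, we have $\overline\Omega_L(\rho)\le h(S_L)$ and $S_L-q\rho\le3T$. Lemma 1 gives $h'(S_L)\lesssim\xi$. By convexity of $h$ on $[0,1]$,

$$e^{-4}\sum_{\substack{3\le j<4\xi^2\\ j\text{ odd}}}a_j\le h(S_L)-qh(q\rho)\le3Th'(S_L)+1-q\lesssim T\xi .$$

Together with Step 1, this is the odd upper bound. ∎

### B.3 Proof of Theorem 2

We use the standard formula for the degree-$k$ eigenvalue $m_{j,k}$ of $(x^\top\tilde x)^j$ (see [21]). It vanishes unless $j\ge k$ and $j\equiv k\pmod2$, in which case

$$m_{j,k}=\Gamma\Big(\frac{d+1}2\Big)\,2^{-j}\binom j{(j+k)/2}\frac{\Gamma((j+k)/2+1)}{\Gamma((j+k+d+1)/2)}.$$

For such $j\ge1$, Stirling's formula gives $m_{j,k}\lesssim j^{-d/2}e^{-ck^2/j}$, and $m_{j,k}\gtrsim j^{-d/2}$ if $j\ge k^2$.

Let $k\ge2$ have parity $p$. Since $\mu_k=\sum_ja_jm_{j,k}$, Lemma 3 with $\xi=k$ gives $\mu_k\gtrsim k^{-d}w_p(k)$. Conversely, by (2) and $d\ge2$,

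$$\mu_k\lesssim\sum_{\xi=1,2,4,\dots}\xi^{-d}e^{-ck^2/\xi^2}w_p(\xi)\lesssim k^{-d}w_p(k).$$

For $k=1$, the same argument and the bounds on $a_1$ give $\mu_1\asymp1/\tau$. Finally, $1\ge\mu_0\ge a_0\gtrsim1$ by Lemma 2. ∎

## C Proof of Theorem 3

### C.1 Notation and Main Idea

Put

$$\eta=\lambda+\kappa=n\varepsilon,\qquad r_0=\kappa/\tau=\min(1/\tau,n^{-1/d}),\qquad \mathcal N=\sum_kN_k\min(1,\mu_k/\varepsilon)^2.$$

A subscript $j$ on $\kappa,\eta,\varepsilon,\mathcal N$ indicates sample size $j$.

By Theorem 2, the even degrees in $[1/r_0,4/r_0]$ have total multiplicity $\asymp r_0^{-d}$ and satisfy $\mu_k/\varepsilon\asymp nr_0^d\kappa/\eta\le1$. Hence

$$\mathcal N\gtrsim n^2r_0^d(\kappa/\eta)^2.\tag{5}$$

Let $X_j=\{x_1,\dots,x_j\}$, with Gram matrix $K_j$ and kernel vector $\mathbf k_j$. Define

$$G_j(x,z)=\overline\Omega_L(x^\top z)-\mathbf k_j(x)^\top(K_j+\lambda I)^{-1}\mathbf k_j(z),\qquad v_j(z)=G_j(z,z)+\lambda.$$

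We identify this positive semidefinite kernel with its integral operator, and $G_j^p$ denotes an operator power. Inside expectations, $z$ is a fresh uniform point. Block inversion gives

$$G_{j+1}=G_j-\frac{G_j(\cdot,x_{j+1})\otimes G_j(\cdot,x_{j+1})}{v_j(x_{j+1})}.\tag{6}$$

Averaging this update is an idea used in [15, 22]. We combine it with geometric bounds on its denominator.

Let $\phi$ be the kernel's feature map. Then $G_j(z,z)$ is the minimum over $b\in\mathbb R^j$ of $|\phi(z)-\sum_ib_i\phi(x_i)|^2+\lambda|b|^2$. Taking $b=0$ or a coordinate vector, and using Lemma 2, gives

$$v_j(z)\le\lambda+1,\qquad v_j(z)\le2\lambda+C\min(1,\tau\operatorname{dist}(z,X_j)).\tag{7}$$

Also $\mathbb P(\operatorname{dist}(z,X_j)>t)\le e^{-cjt^d}$. Therefore, for $p\le6$,

$$\mathbb Ev_j\lesssim\eta_{j+1}\quad(j\ge0),\qquad \mathbb E[v_j^p;\,v_j>4\eta_j]\lesssim\kappa_j^p\,\mathbf 1\{\kappa_j<1\}\quad(j\ge1).\tag{8}$$

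For the second bound, the event is empty if $\kappa_j=1$. Otherwise, on that event the term $2\lambda$ in (7) is at most $v_j/2$.

### C.2 Lemmas

The first lemma is a multiscale form of the compactly supported minorants used in scattered data interpolation [23]. Nearest-neighbor scales play a related role in [12]. For a finite set of points, let

$$\delta_i=\min_{j\ne i}\operatorname{dist}(x_i,x_j),\qquad \tilde\delta_i=\min_{j\ne i,\,\pm}\operatorname{dist}(x_i,\pm x_j).$$

**Lemma 4.** *Let $0<r\le1/\tau$. Let $Y$ be a harmonic of degree $k$ with $\|Y\|=1$, and put $\mathbf y=(Y(x_i))_i$. Then*

$$K\succeq c\tau\operatorname{diag}(\min(\tilde\delta_i,r))+(\mu_k-C\tau r^{d+1})_+\,\mathbf y\mathbf y^\top.$$

*If $T\ge r^2/2$, then also $K\succeq c\tau\operatorname{diag}(\min(\delta_i,r))$.*

*Proof.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. For $t\le1$, put $\psi_t(x,z)=\chi(\operatorname{dist}(x,z)/t)$. For each fixed $m$, the function $(I-t^2\Delta)^m\psi_t(x,\cdot)$ is uniformly bounded and supported on a set of measure $O(t^d)$. So the degree-$k$ eigenvalue of $\psi_t$ is $O(t^d(1+k^2t^2)^{-m})$.

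Let $\Phi_t$ be the operator square of $\psi_t$, divided by $\|\psi_t(x,\cdot)\|^2\asymp t^d$. This kernel is positive semidefinite, equals $1$ on the diagonal, and vanishes at distances at least $t$. Its eigenvalues are $O(t^d(1+kt)^{-d-2})$. In its Gram matrix, each row with $\delta_i\ge t$ is a coordinate vector, so that matrix dominates $\operatorname{diag}(\mathbf 1\{\delta_i\ge t\})$.

Now put $\Phi=\tau\sum_{t=r,r/2,\dots}t\,\Phi_t$. Its Gram matrix dominates $\frac\tau2\operatorname{diag}(\min(\delta_i,r))$, and its eigenvalues are $O(\tau\min(r,1/k)^{d+1})$. By Theorem 2, these are $O(\mu_k)$ whenever $k$ is even or $Tk^2\ge1$.

If $T\ge r^2/2$, the remaining degrees have $\tau=1$ and $\mu_k\gtrsim Tk^{1-d}\ge T^{(d+1)/2}\gtrsim r^{d+1}$. Thus $\overline\Omega_L-c\Phi$ is positive semidefinite, which proves the second claim.

For the first claim, use $\Phi(x,z)+\Phi(x,-z)$ instead. This doubles the even eigenvalues, removes the odd ones, and replaces $\delta_i$ by $\tilde\delta_i$. Subtracting a small multiple of it from $\overline\Omega_L$ leaves a positive semidefinite kernel whose degree-$k$ eigenvalue is at least $(\mu_k-C\tau r^{d+1})_+$. Keep only the term $Y\otimes Y$ of its Mercer expansion. ∎

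**Lemma 5.** *For $p\in\{2,6\}$, $\ \mathbb E\operatorname{Tr}G_{n-1}^p\lesssim\varepsilon^p\mathcal N$.*

*Proof.* Put $F_j=\mathbb E\operatorname{Tr}G_j^p$ and $R_j=\varepsilon_j^p\mathcal N_j$. Both are nonincreasing in $j$. For $j\le n$, we have $\varepsilon_j\le(n/j)^2\varepsilon$ and $\mathcal N_j\le\mathcal N$, so $j^{2p}R_j\le n^{2p}R_n$.

Since $0\preceq G_{j+1}\preceq G_j$, Jensen's inequality in an eigenbasis of $G_{j+1}$ gives $\operatorname{Tr}G_{j+1}^p\le\operatorname{Tr}(G_j^{p-1}G_{j+1})$. By (6),

$$F_j-F_{j+1}\ge\mathbb E\big[G_j^{p+1}(z,z)/v_j(z)\big].$$

Set $M=2^{2p+2}$. For all $\omega\ge0$ and $v>0$,

$$\omega^p\le\frac jM\frac{\omega^{p+1}}v+\min(\omega,4M\varepsilon_j)^p+\mathbf 1\{v>4\eta_j\}\Big(\frac{Mv}j\Big)^{p-1}\omega .$$

The three terms cover $\omega\ge Mv/j$, $\omega\le4M\varepsilon_j$, and the remaining case, respectively.

Apply this to each eigenvalue of $G_j$ with $v=v_j(z)$. Multiply by the squared eigenfunction at $z$, sum, and take expectations. The ordered eigenvalues of $G_j$ are at most those of $G_0$, and $G_j(z,z)\le v_j(z)$. By (8), the third term contributes $O(j^{1-p}\kappa_j^p\mathbf 1\{\kappa_j<1\})$. This is $O(R_j)$, because (5) gives $\mathcal N_j\gtrsim j(\kappa_j/\eta_j)^2$ when $\kappa_j<1$. Thus

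$$F_j\le\frac jM(F_j-F_{j+1})+CR_j.$$

Summing over $m\le j<2m$ gives $F_{2m}\le(2/M)F_m+CR_m$. For $m\le n$, it follows that

$$(2m)^{2p}F_{2m}\le\tfrac12m^{2p}F_m+Cn^{2p}R_n.$$

As $\varepsilon_1\ge1$, we have $F_1\le F_0\le R_1$, which also settles $n=1$. By induction, $m^{2p}F_m\lesssim n^{2p}R_n$ for all powers of two $m\le n$. For $n\ge2$, choose one in $[n/2,n-1]$. ∎

For the next lemma, fix a unit harmonic $Y$ with eigenvalue $\mu$. Let $\hat Y_j$ be the estimator trained on its first $j$ noiseless values $\mathbf y$. Following [17], consider

$$\mathcal L_j=\mathbb E\langle Y,\hat Y_j\rangle=\mu\,\mathbb E\,\mathbf y^\top(K_j+\lambda I)^{-1}\mathbf y.$$

**Lemma 6.** *For every $n\ge1$, $\ \mathcal L_n\asymp\mu/(\mu+\varepsilon)$ and $1-\mathcal L_n\asymp\varepsilon/(\mu+\varepsilon)$.*

*Proof.* Apply Lemma 4 with $r=\zeta r_0$, where $\zeta\le1$ will be a small constant. It gives

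$$K+\lambda I\succeq D+(\mu-C\zeta^{d+1}\varepsilon)_+\,\mathbf y\mathbf y^\top,\qquad D=\operatorname{diag}(\lambda+c\tau\min(\tilde\delta_i,r)).$$

Conditionally on $x_i$, the mean of $1/\min(\tilde\delta_i,r)$ is at most $1/r+Cnr^{d-1}\lesssim1/r$. So $q=\mathbf y^\top D^{-1}\mathbf y$ satisfies $\mathbb Eq\le1/(c_1\zeta\varepsilon)$, with $c_1$ independent of $\zeta$. The Sherman–Morrison formula and concavity of $q\mapsto q/(1+aq)$ for $a\ge0$ yield

$$\mathcal L_n\le\frac{\mu}{(\mu-C\zeta^{d+1}\varepsilon)_++c_1\zeta\varepsilon}\le\frac\mu{\mu+c\varepsilon}$$

once $\zeta$ is small enough.

For the converse, note that $G_jY=\mu(Y-\hat Y_j)$, so $P_j:=\mathbb E\langle Y,G_jY\rangle=\mu(1-\mathcal L_j)>0$. By rotation invariance, $\mathbb E[v_j(z)Y(z)^2]=\mathbb Ev_j$. Then (6) and Cauchy–Schwarz give

$$P_j-P_{j+1}=\mathbb E\frac{(G_jY)(z)^2}{v_j(z)}\ge\frac{P_j^2}{\mathbb Ev_j}.$$

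Hence $1/P_{j+1}-1/P_j\ge1/\mathbb Ev_j$. Summing, and using (8) for $j\ge\lfloor n/2\rfloor$, gives $1/P_n\ge1/\mu+c/\varepsilon$. That is, $\mathcal L_n\ge\mu/(\mu+C\varepsilon)$. The two bounds imply both claims. ∎

### C.3 Proof of Theorem 3

Write $\hat f=\sum_iy_iU_i$. Block inversion gives $U_n=G_{n-1}(\cdot,x_n)/v_{n-1}(x_n)$. Abbreviating $G=G_{n-1}$ and $v=v_{n-1}(z)$, exchangeability yields

$$\mathcal V=n\,\mathbb E\|U_n\|^2=n\,\mathbb E\big[G^2(z,z)/v^2\big].$$

**Step 1. Upper bound on the variance.** Let $\tilde\delta$ be the distance from $z$ to $X_{n-1}\cup(-X_{n-1})$. Since $1/v$ is a diagonal entry of the inverse of the regularized Gram matrix of $X_{n-1}\cup\{z\}$, Lemma 4 gives

$$v\ge\lambda+c\tau\min(\tilde\delta,r_0).$$

For a small constant $c_0$, the event $E=\{v<c_0\eta\}$ therefore requires both $\lambda<\kappa$ and $\tilde\delta<r_0$. By Lemma 5, its complement contributes $O(n\varepsilon^2\mathcal N/\eta^2)=O(\mathcal N/n)$ to $\mathcal V$.

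If $\lambda<\kappa$, a union bound, $d\ge2$ and (5) give

$$\mathbb E[v^{-3/2};E]\lesssim n\int_0^{r_0}(\tau t)^{-3/2}t^{d-1}dt\lesssim\kappa^{-3/2}nr_0^d\lesssim\eta^{-3/2}\mathcal N/n.$$

Hölder's inequality in the Mercer expansion gives $G^2(z,z)\le G(z,z)^{4/5}G^6(z,z)^{1/5}$. Using $G(z,z)\le v$, Hölder's inequality again, and Lemma 5,

$$n\,\mathbb E\big[G^2(z,z)/v^2;E\big]\le n\big(\mathbb E\operatorname{Tr}G^6\big)^{1/5}\big(\mathbb E[v^{-3/2};E]\big)^{4/5}\lesssim\mathcal N/n.$$

**Step 2. Lower bound on the variance.** Sum over an orthonormal basis of harmonics. Parseval's identity, Cauchy–Schwarz and Lemma 6 give

$$\mathcal V\ge n\sum_Y\big(\mathbb E[Y(x_n)\langle U_n,Y\rangle]\big)^2=\frac1n\sum_Y\mathcal L_n(Y)^2\gtrsim\frac{\mathcal N}n .$$

**Step 3. Lower bound on the bias.** By rotation invariance, $\mathbb E[\|U_i\|^2\mid x_i]=\mathcal V/n$. Therefore $\mathbb E\|\sum_if(x_i)U_i\|^2\le n\mathcal V\|f\|^2$, and $\mathcal B$ is a bounded, rotation-invariant quadratic form on $L^2$. The harmonic spaces are inequivalent irreducible representations, so Schur's lemma gives

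$$\mathcal B(f)=\sum_k\mathcal B_k\|f_k\|^2.$$

Fix a unit harmonic $Y$ of degree $k$ and write $\mu=\mu_k$. Then

$$\mathcal B_k=\mathbb E\|Y-\hat Y_n\|^2\ge(1-\mathcal L_n)^2\gtrsim\Big(\frac\varepsilon{\mu+\varepsilon}\Big)^2 .$$

**Step 4. Control of the regression coefficients.** Assume from now on that $T\ge\frac12n^{-2/d}$ or $\lambda\ge\kappa$. Take a sample of size $N\in\{n+1,n+2\}$, keeping $r_0,\eta,\varepsilon$ at their values for $n$. Put

$$A=K_N+\lambda I,\qquad b=A^{-1}\mathbf y,\qquad \Lambda_i=\lambda+\tau\min(\delta_i,r_0)\le\eta.$$

We have $A\succeq c\operatorname{diag}(\Lambda_i)$. Under the first assumption this is Lemma 4, and under the second it follows from $\Lambda_i\le2\lambda$.

Let $I$ consist of the first $m=\lfloor N/2\rfloor$ indices, and $J$ of the others. By monotonicity of Schur complements,

$$\mathbf y^\top A^{-1}\mathbf y-\mathbf y_I^\top A_{II}^{-1}\mathbf y_I=b_J^\top(A_{JJ}-A_{JI}A_{II}^{-1}A_{IJ})b_J\ge c\sum_{i\in J}\Lambda_ib_i^2 .$$

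The left side has mean $(\mathcal L_N-\mathcal L_m)/\mu\le\min(\mathcal L_N,1-\mathcal L_m)/\mu$. Since $\varepsilon_N\asymp\varepsilon_m\asymp\varepsilon$, Lemma 6 bounds this by $C\varepsilon/(\mu+\varepsilon)^2$. Exchangeability now gives

$$\eta\,\mathbb E[\Lambda_ib_i^2]\lesssim\Big(\frac\varepsilon{\mu+\varepsilon}\Big)^2\qquad\text{for every }i\le N.\tag{9}$$

**Step 5. Upper bound on the bias.** Let $\mathsf e(z)=Y(z)-\hat Y_n(z)$ and $t=\operatorname{dist}(z,X_n)$. We must bound $\mathcal B_k=\mathbb E\,\mathsf e(z)^2$.

*Case 1: $\kappa=1$ or $t\le r_0$.* In the sample $X_n\cup\{z\}$, block elimination gives $\mathsf e(z)=v_n(z)b_z$. By (7), $v_n(z)\lesssim\Lambda_z$. Thus $\mathsf e(z)^2\lesssim\eta\Lambda_zb_z^2$, and (9) bounds this contribution.

*Case 2: $\kappa<1$ and $t>r_0=n^{-1/d}$.* Add a second point $z'$ with $t/4\le\operatorname{dist}(z,z')\le t/3$. In $X_n\cup\{z,z'\}$, the points $z,z'$ are each other's nearest neighbors, and $\Lambda_z,\Lambda_{z'}\ge\eta/4$. Block elimination gives

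$$\mathsf e(z)=v_n(z)b_z+G_n(z,z')b_{z'}.$$

By (7) and $|G_n(z,z')|^2\le v_n(z)v_n(z')$, both multipliers are $O(\eta t/r_0)$. Since $(t/r_0)^2\le(t/r_0)^d=nt^d$,

$$\mathsf e(z)^2\lesssim\eta\,nt^d\,(\Lambda_zb_z^2+\Lambda_{z'}b_{z'}^2).$$

The admissible $z'$ form a set of measure $\asymp t^d$. Average over this set and take expectations. The contribution of Case 2 is then at most

$$C\eta n\,\mathbb E\big[\Lambda_zb_z^2+\Lambda_{z'}b_{z'}^2;\ z,z'\text{ are mutual nearest neighbors}\big],$$

where all $n+2$ points are now independent and uniform. Almost surely, each point has exactly one nearest neighbor. By exchangeability, the expectation is at most $2\mathbb E[\Lambda_zb_z^2]/(n+1)$. Applying (9) completes the proof. ∎

## D Proof of Theorem 4

The kernel has trace one, and $N_k\mu_k\lesssim\tau/k^2$ for $k\ge1$. Hence $\sum_{k>k_0}N_k\mu_k\lesssim\min(1,\tau/k_0)$ for $k_0\ge1$. Split $\mathcal N$ at $k_0=\zeta n^{1/d}$, and use $\min(1,x)^2\le x$ on the tail. Together with (5), this gives

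$$nr_0^d(\kappa/\eta)^2\lesssim\mathcal V\lesssim\zeta^d+\frac{\kappa}{\zeta\eta}\qquad\text{for }n^{-1/d}\le\zeta\le1.\tag{10}$$

**Part (a).** Suppose that $T/n$ is bounded below along a subsequence. There, eventually $\kappa=1$ and $\varepsilon\ge1/n$, while $\mu_2\asymp1/T$. So $\mathcal B_2$ stays bounded away from zero for every choice of ridge.

Suppose instead that $Tn^{1+1/d}$ is bounded along a subsequence. Then $\varepsilon\ge n^{-1-1/d}$ and $\mu_3\lesssim T$, so $\mathcal B_3$ stays bounded away from zero.

Conversely, $n^{-1-1/d}\ll T\ll n$ implies $\kappa\ll n\min(T,1/T)$. Choose $\lambda$ with $\kappa\ll\lambda\ll n\min(T,1/T)$. By Theorem 2, $\varepsilon/\mu_k\to0$ for each fixed $k$. Since eventually $\lambda\ge\kappa$, Theorem 3 and dominated convergence give $\mathcal B(f)\to0$. Letting $n\to\infty$ and then $\zeta\to0$ in (10) gives $\mathcal V\to0$.

**Part (c).** Here $\kappa=1$ and $\varepsilon=1/n$. Put $k_*=(n/T)^{1/(d-1)}\in[1,T]$. For $k\ge1$, Theorem 2 gives

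$$n\mu_k\asymp(k_*/k)^{d-1}\min(1,T/k)^2 .$$

Thus $\mathcal B_k\asymp\min(1,k/k_*)^{2(d-1)}$, and $\mathcal B_0\asymp n^{-2}\lesssim\mathcal B_1$. It follows that

$$\sup_{f\in\mathcal F_s}\mathcal B(f)=\sup_k(1+k)^{-2s}\mathcal B_k\asymp k_*^{-2\min(s,d-1)}.$$

For the variance,

$$\mathcal N\asymp k_*^d+k_*^{2d-2}\sum_{k>k_*}k^{1-d}\min(1,T/k)^4 .$$

This has order $k_*^d$ for $d\ge3$, and $k_*^2\log(eT/k_*)$ for $d=2$. The identity $k_*^d/n=k_*/T=(n/T^d)^{1/(d-1)}$ gives the stated formula.

**Part (b).** Now $\eta=\kappa$. The condition $T\ll n$ is necessary by (a). If $T\le Mn^{1/d}$ along a subsequence, with $M\ge1$, then (10) gives $\mathcal V\gtrsim M^{-d}$. So $T\gg n^{1/d}$ is also necessary. Taking $M=\zeta=1$ shows that $\mathcal V\asymp1$ when $T\le n^{1/d}$.

Finally, suppose that $n^{1/d}\ll T\ll n$. The variance computed in (c) tends to zero, and $n\mu_k\to\infty$ for each fixed $k$. Dominated convergence gives $\mathcal B(f)\to0$ for every $f\in L^2$. ∎
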